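# From local to global exponential tracking for flexible-joint port-Hamiltonian robots with triangular inertial coupling

Claude

*Autonomous unpublished manuscript*

**Summary.** Reyes-Báez, van der Schaft, Jayawardhana and Pan obtained global exponential tracking for flexible-joint robots with block-diagonal inertia and linear springs. We treat motor–link inertial couplings that are block triangular with constant diagonal blocks. A motor may then ride on the link it drives, and the zero dynamics may be unstable. The joints are either linear and visco-elastic without imaginary zeros, or have strongly monotone nonlinear springs and nonnegative scalar diagonal coupling. Stiffness must dominate gravity, unless the diagonal coupling and the joint damping vanish.

For references that are bounded with all derivatives, we prove that global exponential tracking is possible if and only if the linearization along the reference is stabilizable, and we give tests for this condition. The controller is smooth, has one scalar state, and uses the full state and the exact model. Its rate is independent of the initial condition, although its overshoot is not. If gravity is bounded and dominated by the stiffness, the torque has a bound independent of the initial state.

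**Keywords:** flexible-joint robots, tracking control, non-minimum-phase systems, bounded inputs, contraction

## 1 Introduction

Most tracking controllers for flexible-joint robots (FJRs) are built on the model of Spong [2], in which motors and links interact only through the springs. Reyes-Báez et al. [1] work with this model in port-Hamiltonian (pH) form and derive global exponential tracking from the contraction of a virtual system. They assume linear springs, a block-diagonal inertia matrix, and that motor $i$ sits on link $i-1$. Keppler et al. [3] allow nonlinear springs, again without inertial coupling.

The complete model, studied by Tomei [4], retains a strictly upper triangular coupling matrix $S(q)$. De Luca and Lucibello [5] linearize it by dynamic feedback, and De Luca, Farina and Lucibello [6] treat visco-elastic joints by input–output linearization. These are the closest results to ours. They rely on the zero dynamics of the link position being trivial or stable.

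This can fail when a motor is housed in the link it moves. The corresponding diagonal entry of $S$ is then the rotor inertia times the signed gear ratio, and a positive entry creates an unstable zero. For such plants, stable inversion in the sense of Devasia, Chen and Paden [7] supplies a nominal trajectory, but not a globally stabilizing feedback.

With bounded torques, Aguiñaga-Ruiz et al. [8] achieve global tracking for rigid robots. For FJRs, Wesselink, Borja and Scherpen [9] address set-points, and Cheng et al. [10] address tracking through a singular perturbation decomposition.

Under Assumptions 1–3 below (triangular coupling, non-resonant joints, and a stiffness condition), and for references bounded with all derivatives, we prove the following.

1. Every smooth local exponential tracking law extends to a global controller with one scalar state and the same rate (Theorem 1). Stabilizability of the linearization is therefore necessary and sufficient (Corollary 1).
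2. If gravity is bounded and dominated by the stiffness, this controller can be taken bounded (Theorem 1).
3. Stabilizability holds whenever link errors, with the motors held on their reference, grow more slowly than the unstable zeros (Proposition 2). For the models of [1] and [5], no stiffness condition is needed, and every reference can be tracked at every rate.
4. For a non-minimum-phase two-link arm, every reference is stabilizable, however fast it is (Proposition 3).

To our knowledge, global tracking has not been proved before for FJRs with unstable zero dynamics, and item 2 is new even for the model of [1]. We extend the tracking conclusion of [1]; we do not claim its differential passivity or structure preservation properties.

Several ingredients are borrowed. The regulator combines motor-side PD control [4] with the gravity compensation of Ott et al. [11]. Moving a reference according to a Lyapunov level is the idea of the explicit reference governor of Garone and Nicotra [12]. Slow motion along a stabilized path of equilibria appears in Coron and Trélat [13], and the uniting of local and global controllers in Prieur and Praly [14]. The main new step is a path of uniformly stabilized *trajectories* from rest to the reference, whose construction needs stabilizability only at its two ends.

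Section 2 collects facts on linear time-varying systems. Section 3 gives the model and the problem, and Section 4 the design and its analysis. Section 5 examines two robots, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal B$ be the space of smooth vector or matrix functions on $\mathbb R$ that are bounded together with all their derivatives. A subset of $\mathcal B$ is *bounded* if each derivative is bounded uniformly over it. By the Arzelà–Ascoli theorem, a bounded sequence has a subsequence that converges, with all derivatives, uniformly on compact intervals. A *limit* of $\varphi\in\mathcal B$ is such a limit of shifts $\varphi(\cdot+t_j)$, with arbitrary $t_j\in\mathbb R$.

A matrix function is *exponentially stable with rate $\beta>0$* if its transition matrix satisfies $\|\Phi(t,s)\|\le ce^{-\beta(t-s)}$ for all $t\ge s$. A pair $(A,B)$ in $\mathcal B$ is *stabilizable* if $A+BL$ is exponentially stable for some $L\in\mathcal B$.

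### 2.2 Stabilizability of linear time-varying systems

The next lemma combines linear-quadratic theory with a weak observability inequality of the type used by Trélat, Wang and Xu [15].

**Lemma 1.** For $A,B\in\mathcal B$ the following are equivalent.

1. $(A,B)$ is stabilizable.
2. There is $c$ such that, for all $t_0$ and $y_0$, some solution of $\dot y=Ay+Bv$, $y(t_0)=y_0$, satisfies $\int_{t_0}^\infty(|y|^2+|v|^2)\le c|y_0|^2$.
3. For every limit $(\bar A,\bar B)$ of $(A,B)$, the only bounded solution on $[0,\infty)$ of $\dot\lambda=-\bar A^\top\lambda$, $\bar B^\top\lambda=0$ is zero.

*Proof.* 2⇒1. The finite-horizon Riccati solutions increase with the horizon and are bounded by $cI$. Their limit $Q\ge0$ solves
$$-\dot Q=A^\top Q+QA-QBB^\top Q+I$$
on $\mathbb R$, so $Q\in\mathcal B$. With $L=-B^\top Q$ we have $\frac{d}{dt}y^\top Qy\le-|y|^2$. Since the closed-loop matrix is bounded, $y_0^\top Q(t_0)y_0\ge\int_{t_0}^\infty|y|^2\ge c'|y_0|^2$ for some $c'>0$. Hence $y^\top Qy$ proves exponential stability.

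1⇒3. Along a subsequence, the shifts of $L$ converge to some $\bar L$, and $\bar A+\bar B\bar L$ is exponentially stable. The function $\lambda$ solves its adjoint equation, so $\lambda(0)=\bar\Phi(t,0)^\top\lambda(t)\to0$.

3⇒2. We claim that there are $T,c>0$ such that, for every $t_0$, all solutions of $\dot\lambda=-A^\top\lambda$ satisfy
$$|\lambda(t_0)|\le\tfrac12|\lambda(t_0+T)|+c\|B^\top\lambda\|_{L^2(t_0,t_0+T)}.\tag{1}$$
Otherwise there are $t_j,\lambda_j$ with $|\lambda_j(t_j)|=1$, $|\lambda_j(t_j+j)|<2$ and $\|B^\top\lambda_j\|_{L^2(t_j,t_j+j)}<1/j$. Let $m_j$ be the maximum of $|\lambda_j|$ on this interval, attained at $\tau_j$.

If $m_j$ has a bounded subsequence, consider $\lambda_j(\cdot+t_j)$. If $m_j\to\infty$, then $t_j+j-\tau_j\to\infty$ because $A$ is bounded, and we consider $\lambda_j(\cdot+\tau_j)/m_j$. In both cases a subsequence converges to a nonzero solution excluded by 3. This proves (1).

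Let $\mathcal Cv$ be the state reached at $t_0+T$ from zero with input $v$. The set
$$\{\mathcal Cv+y:\ \|v\|_{L^2}\le c|y_0|,\ |y|\le|y_0|/2\}$$
is closed, convex and symmetric. Its support function at $\lambda(t_0+T)$ is $|y_0|$ times the right side of (1). Since $\lambda(t_0+T)^\top\Phi(t_0+T,t_0)y_0=\lambda(t_0)^\top y_0$, the set contains $\Phi(t_0+T,t_0)y_0$. Thus an input of norm at most $c|y_0|$ achieves $|y(t_0+T)|\le|y_0|/2$. Iteration gives 2. ∎

## 3 Problem statement

### 3.1 Inertially coupled FJRs in port-Hamiltonian form

Let $q,\theta\in\mathbb R^n$ be the link and motor positions, and put $z=(q,\theta)$ and $\zeta=\theta-q$. All data are smooth. The Hamiltonian is
$$H=\tfrac12p^\top\mathcal M^{-1}p+P_\ell(q)+P_m(\theta)+\Psi(\zeta),\qquad \mathcal M=\begin{bmatrix}M(q)&S(q)\\S^\top(q)&J(\theta)\end{bmatrix}>0,$$
and the dynamics are
$$\dot z=\frac{\partial H}{\partial p},\qquad \dot p=-\frac{\partial H}{\partial z}-\begin{bmatrix}D_\ell+D&-D\\-D&D_m+D\end{bmatrix}\frac{\partial H}{\partial p}+\begin{bmatrix}0\\u\end{bmatrix}.$$
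The matrices $D_\ell(q,\dot q)$ and $D_m(\theta,\dot\theta)$ and the constant joint damping $D$ are symmetric and positive semidefinite. All three may vanish.

With $\mathcal T=\frac12\dot z^\top\mathcal M\dot z$ and $\psi=\nabla\Psi$, the equations read
$$\tfrac{d}{dt}(M\dot q+S\dot\theta)-\partial_q\mathcal T+D_\ell\dot q+\nabla P_\ell=\psi(\zeta)+D\dot\zeta,\tag{2}$$
$$\tfrac{d}{dt}(S^\top\dot q+J\dot\theta)-\partial_\theta\mathcal T+D_m\dot\theta+\nabla P_m+\psi(\zeta)+D\dot\zeta=u.\tag{3}$$
We write them as $\dot x=f(x)+g(x)u$, with $x=(z,\dot z)$.

The joints are divided into groups $i=1,\dots,m$, with $\Psi=\sum_i\Psi_i(\zeta_i)$ and $D=\operatorname{diag}(D_i)$. Subscripts refer to groups. Typically each group is a single joint.

**Assumption 1 (triangular coupling).** $S_{ij}=0$ for $i>j$, each $S_{jj}$ is constant, and block column $j$ of $S$ depends only on $q_1,\dots,q_{j-1}$.

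**Assumption 2 (non-resonant joints).** $\psi_i(0)=0$ and $\nabla^2\Psi_i\ge k_iI$ with $k_i>0$. Each group has one of two types.

- *Type L:* $\psi_i(\zeta_i)=K_i\zeta_i$, and $\Delta_i(\lambda)=S_{ii}\lambda^2-D_i\lambda-K_i$ is nonsingular on the imaginary axis.
- *Type N:* $S_{ii}=s_iI$ and $D_i=d_iI$ with $s_i,d_i\ge0$. The spring may be nonlinear.

**Assumption 3 (stiffness).** At least one of the following holds.

- (a) $\nabla^2P_\ell(q)+\operatorname{diag}(k_iI)\ge\alpha I$ for some $\alpha>0$ and all $q$.
- (b) $S_{ii}=0$ and $D_i=0$ for all $i$.

**Remark 1.** Consider a serial arm with axisymmetric rotors. If joint $i$ is revolute and moves the carrier of motor $j$, then $S_{ij}$ is a constant times the inner product of the two axes. Otherwise $S_{ij}=0$. Assumption 1 therefore holds when motor $j$ is carried by any body preceding joint $j$, or by link $j$ with its axis parallel to that joint.

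A single joint with a linear spring violates Assumption 2 only if $S_{ii}<0$ and $D_i=0$; see Section 5.2. With one group of type L, $S$ may be any constant matrix for which $\Delta_1$ has no imaginary zero.

The model of [1] is the case $m=1$, $S=D=0$ with a linear spring. Both it and the model of [5] satisfy Assumptions 1, 2 and 3(b).

### 3.2 The trajectory generated by a link reference

Assumptions 1 and 2 are in force from now on. The next two lemmas are a global form of stable inversion [7] for (2).

**Lemma 2.** For each $\varphi\in\mathcal B$, the equation
$$S_{ii}\ddot w-D_i\dot w-\psi_i(w)=\varphi\tag{4}$$
has exactly one bounded smooth solution on $\mathbb R$. It belongs to $\mathcal B$, and the map $\varphi\mapsto w$ preserves bounded sets. If $\varphi$ depends on a parameter $\mu$ and has bounded derivatives of all orders in $(t,\mu)$, then so does $w$. The same statements hold with $S_{ii}^\top$ in place of $S_{ii}$.

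*Proof.* Write $\partial=d/dt$. For type L, the scalar polynomial $\det\Delta_i$ has no imaginary root. Hence $\det\Delta_i(\partial)$ is injective on bounded functions and is inverted by convolution with a finite measure $G$. The unique bounded solution is $w=\operatorname{adj}\Delta_i(\partial)\,(G*\varphi)$, which has the stated properties. Transposition does not change the determinant.

For type N, take $R\ge\|\varphi\|_\infty/k_i$ and $\Lambda$ such that $\nabla^2\Psi_i\le\Lambda I$ on the ball of radius $R$. The polynomial $\Lambda+d_i\lambda-s_i\lambda^2$ is a positive constant times at most two factors of the form $a\pm\lambda$, with $a>0$. So the inverse of $\Lambda+d_i\partial-s_i\partial^2$ is convolution with a positive measure $G$ of mass $1/\Lambda$. For bounded $w$, equation (4) is equivalent to
$$w=G*(\Lambda w-\psi_i(w)-\varphi).\tag{5}$$
Let $C_b$ be the space of bounded continuous functions. The right side of (5) maps the ball of radius $R$ in $C_b$ into itself, with Lipschitz constant $1-k_i/\Lambda$. As $R$ can be arbitrarily large, there is a unique solution in $C_b$.

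The linearization of (5) in $w$ has an inverse of norm at most $\Lambda/k_i$. By the implicit function theorem, $\varphi\mapsto w$ is smooth on $C_b$. Differentiating (5) shows that each of its derivatives is bounded on bounded sets. This map commutes with shifts, and $(\tau,\mu)\mapsto\varphi(\cdot+\tau,\mu)$ is smooth into $C_b$. The chain rule gives the remaining claims. ∎

**Lemma 3.** For each $q\in\mathcal B$, there is exactly one $\theta\in\mathcal B$ satisfying (2). Let $X[q]$ be the resulting state trajectory, and $U[q]$ the torque given by (3).

1. The maps $X$ and $U$ commute with shifts, preserve bounded sets, and preserve the parameter dependence described in Lemma 2.
2. Let $q^j,\tilde q^j$ be bounded sequences in $\mathcal B$ with $q^j-\tilde q^j\to0$ uniformly on compact intervals. Then $X[q^j]-X[\tilde q^j]$ and $U[q^j]-U[\tilde q^j]$ tend to zero in the same sense.

*Proof.* By Assumption 1, $\partial_{q_i}(\dot q^\top S\dot\theta)$ involves $\dot\theta_j$ only for $j>i$. Hence block $i$ of (2) is equation (4) for $w=\zeta_i$, where $\varphi$ is a smooth function of $q,\dot q,\ddot q$ and of $\dot\theta_j,\ddot\theta_j$ for $j>i$. Applying Lemma 2 for $i=m,\dots,1$ gives existence, uniqueness and item 1.

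For item 2, every subsequence has a further subsequence along which both link paths and both motor paths converge locally, with all derivatives. The two limits solve (2), lie in $\mathcal B$ and have the same link path. They coincide by uniqueness. ∎

### 3.3 Tracking problem and proposed solution

Fix $q_d\in\mathcal B$, and put $x_d=X[q_d]$ and $u_d=U[q_d]$. Let $(A,B)$ be the linearization of the robot along $(x_d,u_d)$.

**Definition 1.** A *local tracking law of rate $\beta$* is a smooth map $\kappa_1(x,t)$ such that:

- $\kappa_1$ and its derivatives are bounded for bounded $x$, uniformly in $t$;
- $\kappa_1(x_d(t),t)=u_d(t)$;
- the Jacobian $F_1(t)$ of $f+g\kappa_1$ at $x_d(t)$ is exponentially stable with rate $\beta$.

If $(A,B)$ is stabilizable, then $u_d+L(t)(x-x_d)$ is such a law.

**Tracking problem.** Find a smooth controller with state $\mu\in[0,1]$ such that, for every $R$, there is $C_R$ with
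$$|x(t)-x_d(t)|+|u(t)-u_d(t)|\le C_R\,e^{-\beta(t-t_0)}\big(|x(t_0)-x_d(t_0)|+1-\mu(t_0)\big)\tag{6}$$
whenever $t\ge t_0$, $|x(t_0)-x_d(t_0)|\le R$ and $\mu(t_0)\in[0,1]$. We call this *global exponential tracking with rate $\beta$*.

**Proposed solution.** The variable $\mu$ selects a trajectory from a family that joins a rest state to $x_d$. It increases while the robot is close to the selected trajectory and decreases when the robot is far from it. For small $\mu$, the controller is a global set-point regulator.

## 4 Control design and convergence analysis

### 4.1 Controller design

Fix any $q_*\in\mathbb R^n$ and $\varepsilon>0$. Let $x_*=X[q_*]=(q_*,\theta_*,0,0)$. Let $\mathcal U$ be the convex hull of

- the holding torques $U[c]$ of all constant paths $c\in\mathbb R^n$, and
- the torques $U[q_*+r(q_d-q_*)](t)$ of the scaled references, for $r\in[0,1]$ and $t\in\mathbb R$.

A holding torque equals $\nabla P_\ell+\nabla P_m$ at the corresponding rest state. By Lemma 3, $\mathcal U$ is therefore bounded whenever $\nabla P_\ell$ and $\nabla P_m$ are, as for revolute arms.

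#### Step 1: A global regulator

**Lemma 4.** Under Assumption 3, there is a smooth feedback $\kappa_0(x)$ for which $x_*$ is globally asymptotically stable, the Jacobian $F_0$ at $x_*$ is Hurwitz, and a smooth proper function $E\ge0$ is nonincreasing. In case (a), one can also ensure $\operatorname{dist}(\kappa_0(x),\mathcal U)\le\varepsilon$ for all $x$.

*Proof in case (a).* The function $q\mapsto P_\ell(q)+\Psi(\theta-q)$ is $\alpha$-strongly convex. Its minimizer $\bar q(\theta)$ and its minimum $W(\theta)$ are smooth. They satisfy $\nabla W=\psi(\theta-\bar q)=\nabla P_\ell(\bar q)$ and $\bar q(\theta_*)=q_*$. With $\varepsilon_0=\varepsilon/(2\sqrt n)$ and componentwise hyperbolic functions, set
$$\kappa_0=\nabla P_m(\theta)+\nabla W(\theta)-\varepsilon_0\tanh(\theta-\theta_*)-\varepsilon_0\tanh\dot\theta,$$
$$E=\mathcal T+\big[P_\ell(q)+\Psi(\zeta)-W(\theta)\big]+\varepsilon_0\mathbf 1^\top\ln\cosh(\theta-\theta_*).$$
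The first two terms of $\kappa_0$ sum to $U[\bar q(\theta)]$, which proves the distance bound. The bracket is at least $\frac\alpha2|q-\bar q(\theta)|^2$. So $E$ is proper, vanishes only at $x_*$, and has a positive definite Hessian there. The energy balance gives $\dot E\le-\varepsilon_0\dot\theta^\top\tanh\dot\theta$.

Consider a bounded solution on $\mathbb R$ with $\dot\theta\equiv0$. By (3), $\frac d{dt}(S^\top\dot q)+\psi(\zeta)+D\dot\zeta$ is constant. If $q_1,\dots,q_{i-1}$ are constant, then block $i$ says that $S_{ii}^\top\ddot\zeta_i-D_i\dot\zeta_i-\psi_i(\zeta_i)$ is constant. By uniqueness in Lemma 2, $\zeta_i$ equals all its shifts and is constant. By induction, $q$ is constant. Then (2) gives $q=\bar q(\theta)$, and (3) gives $\theta=\theta_*$. LaSalle's principle yields global asymptotic stability.

The linearization at $x_*$ is $\mathcal M\ddot y+\mathcal R\dot y+\mathcal Hy=0$, with symmetric matrices $\mathcal H>0$ and $\mathcal R\ge\operatorname{diag}(0,\varepsilon_0I)$. Its eigenvalues are nonzero and have nonpositive real part. For an imaginary eigenvalue $\lambda$, the eigenvector satisfies $y^*\mathcal Ry=0$, so $y=(v,0)$. The motor rows give
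$$(S^\top\lambda^2-D\lambda-\nabla^2\Psi)v=0.$$
This matrix is block triangular. Its diagonal blocks are nonsingular: by hypothesis for type L, and because their Hermitian part is negative definite for type N. So $v=0$, and $F_0$ is Hurwitz.

*Proof in case (b).* Call a system *regulable* if a smooth feedback gives $\dot E=-Z$, where $E$ and $Z$ are smooth and positive definite about the target, both have positive definite Hessians there, and $E$ is proper. This implies the required properties.

Regulability survives the addition of an integrator to some of the inputs, by the usual backstepping argument [16]. Indeed, let $\dot y=\phi(y,a,b)$ be regulated by $a_0(y),b_0(y)$. Write $\phi(y,a,b_0)-\phi(y,a_0,b_0)=\Gamma(y,a)(a-a_0)$ with $\Gamma$ smooth. The choice
$$b=b_0,\qquad \dot a=\frac{\partial a_0}{\partial y}\phi-(a-a_0)-\Gamma^\top\nabla E$$
gives $\frac d{dt}\big(E+\frac12|a-a_0|^2\big)=-Z-|a-a_0|^2$.

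Let $\Sigma_i$ be the system with states $q,\dot q$ and $\theta_j,\dot\theta_j$ for $j\ge i$. Its inputs are $\ddot q_j$ for $j<i$ and $\ddot\theta_j$ for $j\ge i$. Since $M>0$, blocks $i,\dots,m$ of (2) determine the other link accelerations. The system $\Sigma_{m+1}$ is a double integrator and is regulable at $q_*$.

In case (b), $\dot\theta_i$ and $\ddot\theta_i$ do not occur in blocks $i,\dots,m$. The variable $\theta_i$ occurs only in block $i$, through the diffeomorphism $\psi_i$. If $\theta_i$ is regarded as an input, it can thus be chosen smoothly to reproduce any smooth feedback for $\Sigma_{i+1}$. Adding two integrators shows that $\Sigma_i$ is regulable whenever $\Sigma_{i+1}$ is.

Finally, (3) converts a feedback for $\Sigma_1$ into a torque feedback. The target is a rest state with $q=q_*$, so it is $x_*$. ∎

Whenever (a) holds, we use the first construction.

#### Step 2: A stabilized path from rest to the reference

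The scaled references $q_*+r(q_d-q_*)$ join rest to $q_d$, but we do not know that they are stabilizable for $0<r<1$. We therefore alternate slowly between the two ends, and let $\mu$ set the proportion of time spent at each.

Let $\kappa_1$ be a local tracking law. Let $h:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For $N\ge2$, define
$$\rho(t,\mu)=h\big(N[\sin(t/N^2)+4\mu-2]\big),\qquad q^\mu=q_*+\rho(\cdot,\mu)(q_d-q_*).$$
Put $x^\mu=X[q^\mu]$, $u^\mu=U[q^\mu]$ and
$$\kappa(x,t,\mu)=u^\mu+(1-\rho)\big[\kappa_0(x)-\kappa_0(x^\mu)\big]+\rho\big[\kappa_1(x,t)-\kappa_1(x^\mu,t)\big].$$
For fixed $\mu$, the trajectory $x^\mu$ solves $\dot x=f+g\kappa$. Moreover,
$$(x^\mu,\kappa)=(x_*,\kappa_0)\ \text{ for }\mu\le\tfrac18,\qquad (x^\mu,\kappa)=(x_d,\kappa_1)\ \text{ for }\mu\ge\tfrac78.\tag{7}$$
Let $F(t,\mu)$ be the Jacobian in $x$ of $f+g\kappa$ at $x^\mu(t)$, and let $\Phi_\mu$ be its transition matrix. With $T=2\pi N^2$, set
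$$\Pi(t,\mu)=\int_t^{t+T}\Phi_\mu(s,t)^\top\Phi_\mu(s,t)\,ds.$$

**Proposition 1.** For every sufficiently large $N$, there are constants $\Pi_\pm>0$ such that, for all $t\in\mathbb R$ and $\mu\in[0,1]$,
$$\Pi_-I\le\Pi\le\Pi_+I,\qquad \partial_t\Pi+F^\top\Pi+\Pi F\le-\tfrac34I,\qquad \operatorname{dist}(u^\mu(t),\mathcal U)\le\tfrac\varepsilon2.\tag{8}$$
All derivatives of $x^\mu$, $u^\mu$ and $\Pi$ in $(t,\mu)$ are bounded.

*Proof.* Every time derivative of $\rho$ is $O(1/N)$. So the paths $q^\mu$, for all $\mu$ and $N$, form a bounded subset of $\mathcal B$. By Lemma 3, $\|F\|\le\bar F$ with $\bar F$ independent of $N$.

Let $\delta_N$ be the supremum over $(t,\mu)$ of the distance between $(x^\mu,u^\mu)(t)$ and
$$(X,U)\big[q_*+r(q_d-q_*)\big](t),\qquad\text{where } r=\rho(t,\mu)\text{ is frozen}.$$
We claim that $\delta_N\to0$. For any sequence $(t_N,\mu_N)$, shift both link paths by $t_N$. Their difference is $O(1/N)$ on each compact interval, so item 2 of Lemma 3 applies. This proves the claim, and the last inequality in (8) follows.

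Consequently, $F$ is within $O(\delta_N)$ of $F_0$ wherever $\rho=0$, and within $O(\delta_N)$ of $F_1(t)$ wherever $\rho=1$. Call an interval *good* if $\rho\equiv0$ or $\rho\equiv1$ on it. By Gronwall's inequality, there are $c\ge1$ and $a>0$, independent of $\mu$ and of large $N$, such that $\|\Phi_\mu(t,s)\|\le ce^{-a(t-s)}$ on every good interval.

An interval of length $T$ splits into at most three pieces on which $\sin(t/N^2)$ is monotone. Each piece consists of at most two good intervals and one interval on which $|\sin(t/N^2)+4\mu-2|<1/N$. On a monotone piece, a phase change $\omega\in[0,\pi]$ changes the sine by at least $2\sin^2(\omega/2)\ge2\omega^2/\pi^2$. So each exceptional interval has length at most $\pi N^{3/2}$. Therefore
$$\|\Phi_\mu(t+T,t)\|\le c^6\exp\big(-2\pi aN^2+3\pi(a+\bar F)N^{3/2}\big)\le\tfrac12$$
for large $N$, uniformly in $t$ and $\mu$.

Fix such an $N$. Differentiation gives
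$$\partial_t\Pi+F^\top\Pi+\Pi F=\Phi_\mu(t+T,t)^\top\Phi_\mu(t+T,t)-I\le-\tfrac34I.$$
The two-sided bound on $\Pi$ follows from $\|F\|\le\bar F$. The derivative bounds follow from Lemma 3 and the finiteness of $T$. ∎

#### Step 3: The tracking controller

Fix $N$ as in Proposition 1. Put $e=x-x^\mu(t)$ and $V=e^\top\Pi(t,\mu)e$. If $u=\kappa$ and $\mu$ varies, then
$$\dot e=Fe+O(|e|^2)-\dot\mu\,\partial_\mu x^\mu.$$
Hence there are $c_1,c_2>0$ such that, for $|e|\le1$,
$$\dot V\le-\tfrac34|e|^2+c_1|e|^3+c_1|\dot\mu||e|,\qquad |\kappa-u^\mu|\le c_2|e|.\tag{9}$$
By (7), the term in $\dot\mu$ is absent when $\mu\ge7/8$. Choose
$$\nu=\frac{\Pi_-}{4}\min\Big\{1,\frac1{4c_1},\frac\varepsilon{2c_2}\Big\}^2,\qquad \eta=\frac1{4c_1}\sqrt{\frac\nu{\Pi_+}}.\tag{10}$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The controller is
$$\dot\mu=\eta\Big[\chi\Big(\frac V\nu\Big)-\mu\Big],\qquad u=\kappa_0(x)+\chi\Big(\frac V{2\nu}\Big)\big[\kappa(x,t,\mu)-\kappa_0(x)\big].\tag{11}$$

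**Theorem 1.** Let Assumptions 1–3 hold, let $q_d\in\mathcal B$, and let $\kappa_1$ be a local tracking law of rate $\beta$. Then the controller (11) has the following properties.

1. It achieves global exponential tracking (6) with the same rate $\beta$.
2. For every $R$ there is $T_R$ such that $|x(t_0)-x_d(t_0)|\le R$ implies $u=\kappa_1(x,t)$ for all $t\ge t_0+T_R$.
3. Under Assumption 3(a), $\operatorname{dist}(u,\mathcal U)\le\varepsilon$ for all states and times. If $\nabla P_\ell$ and $\nabla P_m$ are also bounded, the torque thus has a bound independent of the initial state.

*Proof.* The interval $[0,1]$ is invariant for $\mu$, and $|\dot\mu|\le\eta$ on it.

*Boundedness.* The states $x$ that satisfy $V\le4\nu$ for some $(t,\mu)$ lie in one compact set $\Omega$. Outside $\Omega$ we have $u=\kappa_0$, so $E$ does not increase. Hence
$$E(x(t))\le\max\{E(x(t_0)),\ \max\nolimits_\Omega E\}.$$
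Solutions therefore exist for all $t\ge t_0$ and stay in a compact set that depends only on $R$.

*Entry into $\{V\le2\nu\}$.* While $V>2\nu$, we have $\dot\mu=-\eta\mu$. If this lasts for the time $T_0=\eta^{-1}\ln8$, then $\mu\le1/8$. From then on, and as long as $V>2\nu$, (7) gives $u=\kappa_0$ and $e=x-x_*$. Attraction to $x_*$ under $\kappa_0$ is uniform on compact sets. So $V\le2\nu$ occurs within a time that depends only on $R$.

*Motion along the path.* For $V\le2\nu$ we have $u=\kappa$. If $\nu\le V\le2\nu$, then (10) gives $4c_1\eta\le|e|\le\min\{1,1/(4c_1)\}$. By (9),
$$\dot V\le-\tfrac14|e|^2\le-\frac V{4\Pi_+}.$$
So $V\le\nu$ holds after a further time of at most $4\Pi_+\ln2$, and it holds forever after. Then $\dot\mu=\eta(1-\mu)$. After a further time of at most $T_0$, the solution lies in the forward invariant set
$$\mathcal G=\{V\le\nu,\ \mu\ge7/8\}.$$
There $u=\kappa_1$ and $e=x-x_d$, which proves item 2.

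*The rate.* Let the solution be in $\mathcal G$ at time $t_1$. By (9), $\dot V\le-\frac12|e|^2$ from then on, so $\int_{t_1}^\infty|e|$ has a uniform bound. Apply variation of constants and Gronwall's inequality to $\dot e=F_1e+O(|e|^2)$. This gives
$$|e(t)|\le c\exp\Big(c'\!\int_{t_1}^\infty|e|\Big)\,e^{-\beta(t-t_1)}|e(t_1)|.$$
Also $|u-u_d|\le c_2|e|$ in $\mathcal G$.

If the last factor in (6) is at most $\min\{1/8,\sqrt{\nu/\Pi_+}\}$, the solution starts in $\mathcal G$ and (6) follows. Otherwise that factor is bounded below, while the left side of (6) is bounded on $[t_0,t_0+T_R]$ in terms of $R$. Enlarging $C_R$ proves item 1.

*The torque.* If $V\ge4\nu$, then $u=\kappa_0$ and Lemma 4 applies. Otherwise $u$ is a convex combination of $\kappa_0$ and $\kappa$. By Lemma 4 and (8)–(10), both lie within $\varepsilon$ of the convex set $\mathcal U$, and hence so does $u$. ∎

**Corollary 1.** Under Assumptions 1–3, the following are equivalent for $q_d\in\mathcal B$.

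1. There are $c,\beta,\delta_0>0$ such that, for every $t_0$ and every initial state within $\delta_0$ of $x_d(t_0)$, some measurable input gives
$$|x-x_d|+|u-u_d|\le ce^{-\beta(t-t_0)}|x(t_0)-x_d(t_0)|\quad\text{for } t\ge t_0.$$
2. The pair $(A,B)$ is stabilizable.
3. A smooth controller with one scalar state achieves global exponential tracking with some rate.

*Proof.* Theorem 1 gives 2⇒3, and the choice $\mu(t_0)=1$ gives 3⇒1.

Assume 1, and start from $x_d(t_0)+\delta y_0$ with $|y_0|=1$. The functions $y_\delta=(x-x_d)/\delta$ and $v_\delta=(u-u_d)/\delta$ are bounded by $ce^{-\beta(t-t_0)}$. They satisfy $\dot y_\delta=Ay_\delta+Bv_\delta+O(\delta)$. Along a sequence $\delta\to0$, the inputs $v_\delta$ converge weakly in $L^2$, and $y_\delta$ converges pointwise to the corresponding solution of the linear system. This solution satisfies item 2 of Lemma 1. ∎

Item 1 places no restriction on how the input is generated. So the hypothesis of Theorem 1 cannot be weakened by using another class of controllers.

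### 4.2 Properties of the closed loop and of the reference

#### Contraction

The actual closed loop is contracting on every bounded set of initial states, in the following sense.

**Corollary 2.** In the setting of Theorem 1, for every $R$ there is $C_R'$ such that the variational dynamics satisfy
$$|(\delta x,\delta\mu)(t)|\le C_R'\,e^{-\min\{\beta,\eta\}(t-t_0)}|(\delta x,\delta\mu)(t_0)|$$
along all solutions with $|x(t_0)-x_d(t_0)|\le R$.

*Proof.* On $[t_0,t_0+T_R]$, the closed-loop Jacobian is bounded in terms of $R$. Afterwards the solution lies in $\mathcal G$, where the Jacobian is $\operatorname{diag}(F_1+O(|e|),-\eta)$. The perturbation has a uniformly bounded integral, so Gronwall's inequality applies. ∎

#### Stabilizable references

Linearize (2) along $x_d$ and write the result as $\mathcal L\,\delta q+\mathcal S\,\delta\theta=0$, where $\mathcal L$ and $\mathcal S$ are differential operators. The equation $\mathcal Ly=0$ describes link errors when the motors are held on their reference. Let $\gamma$ be any number such that, for some $c$, its solutions satisfy
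$$|(y,\dot y)(t)|\le ce^{\gamma(t-s)}|(y,\dot y)(s)|\qquad(t\ge s).\tag{12}$$
A finite $\gamma$ always exists.

Consider the roots of $\det\Delta_i$ for groups of type L, and of $s_i\lambda^2-d_i\lambda-k_i$ for groups of type N. Let $\sigma_*$ be the least positive real part among them, with $\sigma_*=\infty$ if there is none. A group of type N with $s_i>0$ contributes a value of at least $\sqrt{k_i/s_i}$.

**Proposition 2.** Let Assumptions 1 and 2 hold, and let $q_d\in\mathcal B$.

1. The pair $(A,B)$ is stabilizable if and only if, along every limit of $q_d$, the formal adjoint equations
$$\mathcal L^*\xi=0,\qquad\mathcal S^*\xi=0\tag{13}$$
have no nonzero solution with $\xi,\dot\xi$ bounded on $[0,\infty)$.
2. It is stabilizable if $\gamma<\sigma_*$. In particular, every reference is stabilizable if $\sigma_*=\infty$.
3. Under Assumption 3(b), local tracking laws of every rate exist.

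*Proof.* 1. By Lemma 3, the limits of $(A,B)$ are the linearizations along the limits of $q_d$. Write such a linearization as $\mathcal M\ddot y+\mathcal Q\dot y+\mathcal Ky=(0,v)$. For an adjoint state $(\lambda_1,\lambda_2)$, put $w=\mathcal M^{-1}\lambda_2$. The adjoint system becomes
$$\lambda_1=\mathcal Q^\top w-\partial(\mathcal Mw),\qquad \partial^2(\mathcal Mw)-\partial(\mathcal Q^\top w)+\mathcal K^\top w=0,$$
and $B^\top\lambda$ is the motor component of $w$. For $w=(\xi,0)$, the second equation is (13). Now apply Lemma 1.

2. Let $\xi$ solve (13), with $\xi$ and $\dot\xi$ bounded. Since $\mathcal L^*$ has leading coefficient $M$, all derivatives of $\xi$ are bounded. We show by induction on $i$ that $\xi_i$ and all its derivatives are $O(e^{-at})$ for every $a\in(0,\sigma_*)$.

The operator $\mathcal S$ is block upper triangular. So block $i$ of $\mathcal S^*\xi=0$ reads
$$S_{ii}^\top\ddot\xi_i+D_i\dot\xi_i-\nabla^2\Psi_i(\zeta_i(t))\,\xi_i=\varphi,$$
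where $\varphi$ is a linear combination of $\xi_1,\dots,\xi_{i-1}$ and their derivatives, with coefficients in $\mathcal B$. By the induction hypothesis, $\varphi$ and its derivatives are $O(e^{-at})$.

For type L, it follows that $\det\Delta_i(-\partial)\xi_i=O(e^{-at})$. Each characteristic root of this equation has real part either positive or at most $-\sigma_*$. Hence every bounded solution is $O(e^{-at})$.

For type N, let $\mathcal P=s_i\partial^2+d_i\partial-k_i$. Wherever $\xi_i\ne0$, we have $\mathcal P|\xi_i|\ge-|\varphi|$. Take $w=Ce^{-at}+\delta e^{a't}$, where $\delta>0$, $a'>0$ and $s_ia'^2+d_ia'<k_i$. Since $s_ia^2-d_ia<k_i$, a large $C$, independent of $\delta$, gives $\mathcal Pw<-|\varphi|$ and $w(0)>|\xi_i(0)|$.

If $|\xi_i|-w$ were positive somewhere, it would attain a positive interior maximum. At that point $\mathcal P(|\xi_i|-w)<0$, which contradicts the two inequalities above. Letting $\delta\to0$ gives $|\xi_i|\le Ce^{-at}$.

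For both types, use the Landau–Kolmogorov inequality on $[t,\infty)$,
$$\|\xi_i^{(j)}\|_\infty\le C_{j,l}\|\xi_i\|_\infty^{1-j/l}\|\xi_i^{(l)}\|_\infty^{j/l}.$$
With $l$ large, it transfers the decay to the derivatives at an arbitrarily small loss of rate. This completes the induction.

The bound (12) passes to limits. Hence the first-order adjoint state $\lambda$ of $\mathcal L$ associated with $\xi$ satisfies $|\lambda(0)|\le ce^{\gamma t}|\lambda(t)|$. Taking $a>\gamma$ and letting $t\to\infty$ gives $\xi=0$.

3. Under 3(b), the equation $\mathcal S^*\xi=0$ gives $\xi_1=0,\dots,\xi_m=0$ successively, without any growth condition. Thus item 3 of Lemma 1 holds for $(A+\beta I,B)$, for every $\beta$. A stabilizing gain for this pair gives a local tracking law of rate $\beta$. ∎

For the model of [1], item 3 and Theorem 1 recover global exponential tracking at every rate, for every $q_d\in\mathcal B$. If 3(a) also holds and the potential forces $\nabla P_\ell,\nabla P_m$ are bounded, this is achieved with a torque bound that depends on neither the initial state nor the rate.

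## 5 Evaluation on two robots

### 5.1 A non-minimum-phase two-link arm

Consider a horizontal two-link arm as in [1], with the first motor on the base and the second motor housed in the second link:
$$M=\begin{bmatrix}a_1+a_2+2b\cos q_2&a_2+b\cos q_2\\a_2+b\cos q_2&a_2\end{bmatrix},\qquad S=\begin{bmatrix}0&s\\0&s\end{bmatrix},\qquad a_2,b,s>0.$$
The springs are linear with stiffnesses $k_1,k_2$. We take $P_\ell=P_m=0$, $D=0$ and a constant $D_\ell=\operatorname{diag}(d_{\ell1},d_{\ell2})\ge0$. Holding $q$ constant leaves $s\ddot\zeta_2=k_2\zeta_2$, so the zero dynamics are unstable.

**Proposition 3.** If $a_2\ne b$, this arm admits global exponential tracking with bounded torque for every $q_d\in\mathcal B$.

*Proof.* Assumptions 1, 2 and 3(a) hold, so it suffices to check item 1 of Proposition 2. Suppose that (13) has a nonzero bounded solution along a limit $q$ of $q_d$. The equation $\mathcal S^*\xi=0$ gives $\xi_1=0$ and $s\ddot\xi_2=k_2\xi_2$. After scaling, $\xi_2=e^{-\sigma t}$ with $\sigma=\sqrt{k_2/s}$.

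The second row of (2) is
$$M_{12}\ddot q_1+a_2\ddot q_2+b\dot q_1^2\sin q_2+d_{\ell2}\dot q_2+s\ddot\theta_2=k_2(\theta_2-q_2).$$
The first component of $\mathcal L^*\xi=0$ therefore says that $\partial(M_{12}\xi_2)-2b\dot q_1\xi_2\sin q_2$ is constant. This expression tends to zero, so it vanishes. Together with the second component, we obtain
$$b(\dot q_2+2\dot q_1)\sin q_2=-\sigma(a_2+b\cos q_2),$$
$$b\ddot q_1\sin q_2-b\dot q_1^2\cos q_2=c_0,\qquad c_0=a_2\sigma^2+d_{\ell2}\sigma+k_2>0.$$
Since $a_2\ne b$, the first identity shows that $\sin q_2$ never vanishes. Both identities are invariant under $q\mapsto-q$, so we may assume $\sin q_2>0$.

The second identity then gives $\ddot q_1\ge c_0/(2b)$ whenever $\dot q_1^2\le c_0/(2b)$. So $\dot q_1$ passes through this band at most once, and in finite time. Eventually $\dot q_1$ has a fixed sign and is bounded away from zero. This contradicts the boundedness of $q_1$. ∎

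### 5.2 A resonant joint

Assumption 2 cannot simply be omitted. Consider one undamped joint
$$M\ddot q+s\ddot\theta=k(\theta-q),\qquad s<0,\quad M+s\ne0,$$
with constant $M$. Put $\omega^2=-k/s$ and $y=Mq+s\theta$. For every input, $\ddot y+\omega^2y=\omega^2(M+s)q$. Therefore
$$\frac d{dt}\big(\dot y\sin\omega t-\omega y\cos\omega t\big)=\omega^2(M+s)\,q\sin\omega t.$$
If $q(t)-\sin\omega t\to0$, the right side has nonzero mean, and the state is unbounded. No controller can track this reference with bounded trajectories.

## 6 Conclusions

For FJRs that satisfy Assumptions 1–3, and references bounded with all derivatives, local and global exponential tracking are equivalent. One scalar controller state suffices to pass from the first to the second. The class contains the decoupled model of [1] and the complete model of [5], as well as robots with nonlinear springs and unstable zero dynamics. When gravity is bounded and dominated by the stiffness, the controller can be taken bounded.

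The design needs the full state, the exact model and, if there are unstable zeros, advance knowledge of the reference. The constants $N$, $\nu$ and $\eta$ were chosen for the proof and may give long transients. Their tuning, and an experimental evaluation, are left for future work.
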